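# The revenue cost of monotonicity with interdependent values

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a single object auction with $n$ agents and interdependent values, an ex-post implementable allocation rule need not be monotone. We bound the factor by which optimal ex-post revenue can exceed that of the best monotone rule. For a common value that is convex in each signal, and signals with a joint density, the factor is at most $\sqrt n+1$, and with correlated signals it can approach $\sqrt n/2$. If either convexity or the common value is dropped, its supremum is exactly $n$, even with i.i.d. signals. With a convex common value and i.i.d. signals it is still unbounded in $n$.

## 1 Introduction

We consider the sale of one object to $n$ agents whose values depend on one another's signals. Goyal and Narayanan (2021) show that, when each value is convex and non-decreasing in the agent's own signal, the ex-post implementable allocation rules are the *eventually monotone* ones. Such a rule may give an agent less as her signal rises, provided that her value has not yet started to move. We ask how much this freedom is worth. Let $\Gamma$ be the ratio of the optimal ex-post revenue to the best revenue from a monotone rule.

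With private values a non-monotone rule adds nothing. One might expect it to add little with common values as well, since the identity of the winner then has no effect on surplus. We show that this is far from true. The table gives our bounds on the supremum of $\Gamma$. In every row, values are non-negative, continuous and non-decreasing, and signals have a density.

| Values | Signals | Supremum of $\Gamma$ |
|---|---|---|
| common and convex | possibly correlated | between $\sqrt n/2$ and $\sqrt n+1$ |
| convex | i.i.d. | $n$ |
| common | i.i.d. | $n$ |
| common and convex | i.i.d. | between $\sqrt{\log_2 n}/28$ and $\sqrt n+1$ |

Convexity therefore has a quantitative role. For common values and arbitrary densities, it lowers the worst case from $n$ to order $\sqrt n$. It does not give a constant bound, even with the i.i.d. signals under which Goyal and Narayanan study revenue. We do not determine the rate of growth in that last case. Our common value examples use specially designed priors or value functions, and we make no claim of symmetry or regularity for them.

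The ratio $\Gamma$ has a second meaning. Adding a small multiple of each agent's own signal to her value forces every implementable rule to be monotone. In the limit, revenue falls by exactly the factor $\Gamma$. In one of our examples with a common value and independent uniform signals, the seller collects almost the whole surplus. After an arbitrarily small private perturbation she can collect only about $1/n$ of it.

**Relation to the literature.** Work on optimal and approximately optimal ex-post auctions has largely been built on monotone rules. See Chawla, Fu and Karlin (2014) and Roughgarden and Talgam-Cohen (2016) for revenue, and Eden et al. (2018) and Feldman (2026) for welfare. Loiseau, Mauras and Xu (2026) characterize implementability for more general value functions and study the complexity of optimization. Ben-Moshe, Hart and Nisan (2022) measure the cost of a different monotonicity requirement, for one buyer and several goods. Klemperer (1998) shows that ascending auctions are sensitive to small departures from common values. The discontinuity here concerns the optimum over all ex-post mechanisms.

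The closest work is that of Goyal and Narayanan. Its published version (2023) illustrates that non-monotone rules can be needed for efficiency and for revenue, even in the maximum signal model of Bergemann, Brooks and Morris (2020). We know of no earlier worst-case analysis of the revenue gain. The second row of the table is an easy adaptation of a welfare example of Eden et al. (2018), and our contribution lies in the three common value rows. Their lower bounds borrow three devices: the secret sharing scheme of Shamir (1979), the digit construction of 2-increasing sequences in Gowers and Long (2016, Proposition 1.12), and the standard mod 2 homology cover of a graph.

Section 2 sets out the model. Section 3 treats convex common values under an arbitrary density. Section 4 turns to i.i.d. signals and to perturbations of the values. Proofs are in the appendix.

## 2 Model

The set of agents is $N=\{1,\dots,n\}$, with $n\ge2$. Each agent $i$ observes a signal $s_i\in S=[\underline s,\overline s]$, and the profile $s$ has a density $f$ on $S^n$. Her value $v_i:S^n\to[0,\infty)$ is continuous and non-decreasing in every signal. We assume that some value has positive expectation. Values are **convex** if each $v_i$ is convex in $s_i$. They are **common** if all $v_i$ equal one function $v$. In all our examples $f$ is positive on $S^n$.

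A mechanism consists of Borel functions $q_i:S^n\to[0,1]$ with $\sum_iq_i\le1$, and integrable Borel payments $p_i$. It is **ex-post incentive compatible (EPIC)** and **ex-post individually rational (EPIR)** if, for all $i$, $s$ and $s_i'$,
$$q_i(s)v_i(s)-p_i(s)\ \ge\ \max\{0,\ q_i(s_i',s_{-i})v_i(s)-p_i(s_i',s_{-i})\}.$$
Write $\ell_i(s_{-i})=\max\{x\in S: v_i(x,s_{-i})=v_i(\underline s,s_{-i})\}$.

**Definition 1.** An allocation rule $q$ is **monotone** if each $q_i$ is non-decreasing in $s_i$. It is **eventually monotone** if $q_i(s_i,s_{-i})\ge q_i(s_i',s_{-i})$ whenever $s_i>\max\{s_i',\ell_i(s_{-i})\}$.

**Definition 2.** $\mathrm{OPT}$ is the supremum of expected revenue over EPIC and EPIR mechanisms. $\mathrm{MON}$ is the same supremum over those with a monotone allocation rule. The **cost of monotonicity** is $\Gamma=\mathrm{OPT}/\mathrm{MON}$.

We use two known facts. The first concerns the payments
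$$p_i(s)=q_i(s)v_i(s)-\int_{\underline s}^{s_i}q_i(x,s_{-i})\,dv_i(x,s_{-i}).\tag{1}$$
If $q$ is monotone, these are the pointwise largest payments that make it EPIC and EPIR (Myerson 1981). If values are convex, the same holds for every eventually monotone $q$, and no other rule is implementable (Goyal and Narayanan 2021, Theorem 1 and Proposition 1). We write $R(q)$ for the expected sum of the payments (1). It is linear in $q$.

The second fact is the optimality of a posted price against a single buyer (Myerson 1981; Riley and Zeckhauser 1983). Applied for each fixed $s_{-i}$, it says that every EPIC and EPIR mechanism satisfies
$$\int_S p_i(s)f(s)\,ds_i\ \le\ \sup_{t\ge0}\int_S t\,\mathbf 1\{v_i(s)\ge t\}f(s)\,ds_i.\tag{2}$$

## 3 Eventual monotonicity and revenue

Our main result gives the worst-case cost of monotonicity for convex common values, asymptotically within a factor of two.

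**Theorem 1.**

*(a) If values are common and convex, then $\Gamma\le\sqrt n+1$ for every density $f$.*

*(b) Let $n\ge4$ and $\varepsilon>0$, and take the convex common value $v(s)=\prod_j\max\{1,s_j\}$. There are an interval $S$ and a density $f$ for which $\Gamma>\sqrt n/2-\varepsilon$, and for which a deterministic EPIC and EPIR mechanism earns at least $(1-\varepsilon)\mathbb E v$.*

Call agent $i$ *flat* at $s$ if $s_i\le\ell_i(s_{-i})$. A flat agent can be charged her full value. When many agents are flat, a uniform lottery often selects one of them. When few are flat, the seller can raise the allocation of each to a constant on her flat interval without promising the object too many times. Convexity makes these two ideas compatible: almost everywhere, a flat agent cannot change who is flat by lowering her signal. The two losses balance at $\sqrt n$ flat agents.

The example in (b) makes both losses occur. A group of about $\sqrt n$ agents is flat, and their signals are shares of a secret that names the group. One member has lost her share. The others can identify her, so the seller can make an offer to her alone. No other member can be identified without her own report, because two shares would then be missing.

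## 4 Independent signals

We now take the signals to be i.i.d. We impose convexity and common values first separately and then together.

### 4.1 Convex values

**Proposition 1.** *In every instance, $\Gamma\le n$. For every $\varepsilon>0$ there are convex values for which $\Gamma>n-\varepsilon$ with independent uniform signals.*

### 4.2 Common values

The example behind Proposition 1 relies on the agents having very different values. The next result shows that the same gain can come entirely from the reduction of information rents.

**Theorem 2.** *For every $n\ge2$ and $\varepsilon>0$ there is a continuous non-decreasing common value $v$ for which, with independent uniform signals, $\Gamma>n-\varepsilon$ and a deterministic EPIC and EPIR mechanism earns at least $(1-\varepsilon)\mathbb Ev$.*

So neither assumption on values can be removed from Theorem 1(a).

### 4.3 Convex common values

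With independent signals, flat agents cannot hold consistent shares of a secret, so the example of Theorem 1(b) is unavailable. A different construction shows that monotone rules still guarantee no constant fraction of revenue.

**Theorem 3.** *For every $n\ge2$ there is an instance with a convex common value and i.i.d. signals in which $\Gamma\ge\sqrt{\log_2 n}/28$.*

### 4.4 Strictly increasing values

The following observation holds for every density. Let $v_i^\delta(s)=v_i(s)+\delta(s_i-\underline s)$.

**Proposition 2.** *For every $\delta>0$,*
$$\mathrm{MON}(v)\le \mathrm{OPT}(v^\delta)\le \mathrm{MON}(v)+\delta(\overline s-\underline s).$$

Each of our bounds on $\Gamma$ is thus a bound on the jump in optimal revenue at $\delta=0$.

It also follows that strictly increasing values do not justify allocating to the highest ironed virtual value. Perturb the example of Proposition 1, in which $\mathrm{MON}\le1$ and $\mathbb E\max_iv_i$ is close to $n$. The virtual values are $v_i+\delta(2s_i-1)$. They increase in the agent's own signal, so ironing leaves them unchanged. If the rule that selects the highest one were implementable, it would earn at least $\mathbb E\max_iv_i-\delta$. But no mechanism earns more than $1+\delta$. Proposition 2 of the 2021 version of Goyal and Narayanan therefore needs a further hypothesis.

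## Appendix A: Proofs

### Proof of Theorem 1(a)

Let $Z(s)=\{i:v(\underline s,s_{-i})=v(s)\}$ be the set of flat agents.

**Claim 1.** *If $s_i<\ell_i(s_{-i})$, then $Z(\underline s,s_{-i})=Z(s)$.*

*Proof of Claim 1.* Agent $i$ belongs to both sets. Fix $j\ne i$, put $\ell=\ell_i(s_{-i})$, and write $g(x,x')$ for $v$ as a function of the signals of $i$ and $j$. Then $g(x,s_j)=v(s)$ for all $x\le\ell$. We must show that $g(\underline s,\underline s)=v(s)$ if and only if $g(s_i,\underline s)=v(s)$.

The first equality implies the second because $g$ is non-decreasing. If the second holds, then
$$v(s)=g(s_i,\underline s)\le g(\ell,\underline s)\le g(\ell,s_j)=v(s).$$
So the convex non-decreasing function $g(\cdot,\underline s)$ is constant on the non-degenerate interval $[s_i,\ell]$. It is therefore constant on $[\underline s,\ell]$. ∎

Claim 1 leaves out the profiles with $s_i=\ell_i(s_{-i})$. The next claim lets us ignore them.

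**Claim 2.** *Suppose each $r_i:S^n\to[0,1]$ is Borel and non-decreasing in $s_i$, and $\sum_ir_i\le1$ almost everywhere. Then $R(r)\le\mathrm{MON}$.*

*Proof of Claim 2.* Partition $S$ into $2^t$ equal intervals, and let $r_i^t$ be the Lebesgue average of $r_i$ on each resulting cube. Each $r^t$ is a monotone allocation rule, and hence so is $\tilde r=\liminf_t r^t$. By the Lebesgue differentiation theorem, $\tilde r=r$ almost everywhere. A continuous convex function on $S$ is absolutely continuous, so (1) gives the same payments for $r$ and $\tilde r$ almost everywhere. Since the prior has a density, $R(r)=R(\tilde r)$. ∎

Now let $q$ be eventually monotone. Define $a_i(s_{-i})$ as the limit of $q_i(x,s_{-i})$ as $x\downarrow\ell_i(s_{-i})$, or as $1$ if $\ell_i(s_{-i})=\overline s$. Then $q_i\le a_i$ where $i$ is flat. Elsewhere, $q_i$ is at least $a_i$ and is non-decreasing in $s_i$. Put $\theta(k)=\max\{0,1-k/(2\sqrt n)\}$ and
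$$r_i(s)=\begin{cases}a_i(s_{-i})\,\theta(|Z(\underline s,s_{-i})|)&\text{if } i\in Z(s),\\ q_i(s)&\text{otherwise.}\end{cases}$$
Each $r_i$ is non-decreasing in $s_i$.

The function $\ell_i$ is upper semicontinuous, so its graph has measure zero. By Claim 1, at almost every $s$ we have $r_i(s)=a_i(s_{-i})\theta(|Z(s)|)$ for all $i\in Z(s)$. At such profiles,
$$\sum_ir_i(s)\le1+|Z(s)|\,\theta(|Z(s)|)\le1+\frac{\sqrt n}{2}.$$
Applying Claim 2 to $r/(1+\sqrt n/2)$ gives $R(r)\le(1+\sqrt n/2)\,\mathrm{MON}$.

In (1), the integral over the flat interval vanishes. An agent who is not flat thus pays the same under $q$ and $r$, while a flat agent pays $v$ per unit. Hence
$$R(q)-R(r)=\mathbb E\Big[v\sum_{i\in Z}(q_i-r_i)\Big]\le\mathbb E\Big[v\,(1-\theta(|Z|))\sum_{i\in Z}q_i\Big]\le\frac{\mathbb E[v|Z|]}{2\sqrt n}.$$
The constant rule that gives each agent $1/n$ charges agent $i$ the amount $v(\underline s,s_{-i})/n$. Therefore $\mathbb E[v|Z|]\le n\,\mathrm{MON}$. Adding the two bounds gives $R(q)\le(1+\sqrt n)\,\mathrm{MON}$. ∎

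### A lemma for the examples

The three common value examples have the same form. We fix an integer $K\ge2$, a finite ordered set of *letters*, and a set $Y$ of letter profiles, called *heavy*. For each large $\lambda$ we specify an instance in which the letters $z$ are represented by disjoint non-degenerate intervals $I_z\subset S$, in increasing order. We identify a letter profile $y$ with its *cell* $\prod_iI_{y_i}$.

We leave $f$ unnormalized, which does not affect ratios. Wherever a density is left unspecified, we take it positive and so small that the affected region contributes $o(1)$ to $\int vf$. As $\lambda\to\infty$, the instances satisfy two conditions.

* **(A)** On each heavy cell $y$, the density is constant, $v=(1+o(1))V_y$ uniformly for some $V_y>0$, and $\int_yvf\to1$.
* **(B)** The integral of $vf$ outside the heavy cells tends to $0$.

A pair $(y,i)\in Y\times N$ is *steep* if at least $K$ heavy profiles agree with $y$ outside coordinate $i$, and $V_{y'}/V_{y''}$ tends to $0$ or $\infty$ for any two distinct ones $y',y''$.

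**Lemma 1.** *Assume (A) and (B). Suppose every monotone allocation rule $Q$ on letter profiles satisfies $\sum Q_i(y)\le B$, where the sum is over the pairs in $Y\times N$ that are not steep. Then $\mathrm{MON}\le B+n|Y|/K+o(1)$.*

*Proof.* Take an EPIC and EPIR mechanism with $q$ monotone, and let $Q$ be the Lebesgue average of $q$ on each cell. Then $Q$ is a monotone allocation rule. All error terms below are uniform over mechanisms.

Suppose $(y,i)$ is steep and $s_{-i}$ lies in the cell $y_{-i}$, whose volume we call $w$. We bound the right side of (2) for a given $t$. The part outside the heavy cells is at most the corresponding integral of $vf$. A heavy cell $y'$ contributes nothing if $t>2V_{y'}$, and otherwise at most
$$(1+o(1))\min\{1,t/V_{y'}\}/w.$$
Among the cells with $t\le 2V_{y'}$, all except the one with the smallest $V_{y'}$ have $t/V_{y'}=o(1)$. Integrating over $s_{-i}$ and using (B), agent $i$ pays at most $1+o(1)$ on $S\times y_{-i}$. Over all agents, there are at most $n|Y|/K$ such sets.

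Elsewhere we use $p_i\le q_iv$. By (A) and (B), these payments total at most $B+o(1)$. ∎

### Proof of Theorem 1(b)

Let $k=\lfloor\sqrt n\rfloor\ge2$. Take a prime $P>\max\{n,\binom nk\}$, and give each $k$-set $Z\subset N$ a distinct name $\sigma(Z)\in\mathbb F_P$. Let $S=[0,\lambda^K+1]$. In increasing order, the letters are a blank $\bot$, the $P$ *field letters* (the elements of $\mathbb F_P$, in any order), and $K$ *high letters* numbered $1,\dots,K$. The blank and the field letters have intervals inside $[0,1]$. High letter $x$ has the interval $[\lambda^x,\lambda^x+1]$.

A *center* is specified by a $k$-set $Z$, a polynomial $g$ over $\mathbb F_P$ of degree at most $k-2$ with $g(0)=\sigma(Z)$, and high letters $x_j$ for $j\notin Z$. It is the profile in which each $j\in Z$ has the field letter $g(j)$ and each $j\notin Z$ has $x_j$. Any $k-1$ of its field letters, together with their holders, determine $g$ and hence $Z$.

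The heavy profiles are obtained from centers by replacing one field letter with $\bot$. Each comes from a unique center. Put $V_y=\lambda^{\sum_{j\notin Z}x_j}$, and spread mass $1/V_y$ uniformly over the cell $y$. Then (A) and (B) hold.

**Claim 3.** *A deterministic EPIC and EPIR mechanism earns at least $|Y|-o(1)$.*

*Proof of Claim 3.* Make agent $i$ an offer if $s_{-i}$ lies in $c_{-i}$ for some center $c$ whose set $Z$ contains $i$. She then wins if $s_i\in I_\bot$ or $s_i>1$, at the price $v(0,s_{-i})$. Losers pay nothing. Given an offer, every winning type has value at least the price, and every losing type has value equal to it. So the incentive and participation constraints hold.

Suppose that distinct agents $i$ and $j$ both win. The offer to $j$ requires $i$ to have a letter other than $\bot$, so $i$ has a high letter. The same holds for $j$. Both offers are thus based on the same $k-1$ field letters. These determine $Z$, which has only one member besides their holders. This is a contradiction, so the rule is feasible.

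On each heavy cell, the agent with the blank wins and pays $v$. ∎

**Claim 4.** *Lemma 1 applies with $B=2|Y|/\sqrt n$.*

*Proof of Claim 4.* If $j$ has a high letter in $y$, then $(y,j)$ is steep. Two kinds of pairs remain.

If $i$ has the blank in $y$, and $c$ is the center of $y$, then $Q_i(y)\le Q_i(c)$. The $k$ such pairs belonging to one center total at most $1$. All such pairs thus total at most $|Y|/k$.

Next, let $D$ be the set of profiles with one blank, $k-2$ field letters and $n-k+1$ high letters. Take a heavy $y$, an agent $j$ with a field letter, and a high letter $x$. Raising her letter to $x$ gives some $d\in D$, with $Q_j(y)\le Q_j(d)$. Every pair $(d,j)$ in which $j$ has a high letter arises from exactly one triple $(y,j,x)$. Indeed, $d$ and $j$ determine $Z$, and then $g(0)=\sigma(Z)$ and the $k-2$ field letters determine exactly one $g$. Hence $|Y|(k-1)K=|D|(n-k+1)$. The pairs with a field letter therefore total at most $|D|/K=|Y|(k-1)/(n-k+1)$.

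It remains to bound $\psi(k)=1/k+(k-1)/(n-k+1)$. Put $u=\sqrt n\ge2$. Then $\psi(u)\le2/u$, and
$$\psi(u-1)=\frac1{u-1}+\frac{u-2}{u^2-u+2}\le\frac1{u-1}+\frac{u-2}{u^2-u}=\frac2u.$$
Since $\psi$ is convex on $[u-1,u]$, we have $\psi(k)\le2/u$. ∎

As $\int vf=|Y|+o(1)$, the theorem follows by taking $K$ large and then $\lambda$ large. ∎

### Proof of Proposition 1

Selling only to agent $i$, whenever $v_i(s)$ is at least a price depending on $s_{-i}$, is a monotone mechanism. Nearly optimal prices can be chosen measurably among the rationals. So (2) shows that no agent pays more than $\mathrm{MON}$ in expectation in any EPIC and EPIR mechanism. This gives $\Gamma\le n$.

For the example, let the signals be uniform on $[0,1]$ and let $v_i(s)=\prod_{j\ne i}\big((T+1)s_j^T\big)$. This is constant, hence convex, in $s_i$. Let $X_1,\dots,X_n$ have density $(T+1)x^T$, and let $U$ be uniform, all independent. Each $X_i$ stochastically dominates $U$. A monotone rule therefore earns at most
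$$\sum_i\mathbb E[q_iv_i]=\sum_i\mathbb E\,q_i(U,X_{-i})\le\sum_i\mathbb E\,q_i(X)\le1.$$
Selling to the agent with the lowest signal at the price $v_i$ gives every report zero utility, so it is EPIC and EPIR. It earns $\sum_i\Pr(U<\min_{j\ne i}X_j)$, which tends to $n$ as $T\to\infty$. ∎

### Proof of Theorem 2

Number the unordered pairs of agents $e=0,1,\dots,\binom n2-1$. For a vector $x=(x_e)$ with entries in $\{1,\dots,K\}$, put
$$t(x)=\sum_eK^ex_e,\qquad c_i(x)=\sum_{e\ni i}K^ex_e.$$
The integer $c_i(x)$ determines $x_e$ for every pair $e$ containing $i$. So any $n-1$ coordinates of $c(x)$ determine $x$.

Let $y^i(x)$ be $c(x)$ with $t(x)$ subtracted from coordinate $i$. This is its only non-positive coordinate, so the profiles $y^i(x)$ are all distinct. They form $Y$. Writing $|y|$ for the sum of the coordinates of $y$, we have $|y^i(x)|=t(x)$.

The letters are the integers in $[-T,T]$, where $T=\max_xt(x)$. Let $S=[-T,T+\frac12]$ and $I_z=[z,z+\frac12]$. The signals are i.i.d., with mass $\lambda^{-z}$ spread uniformly over $I_z$. Let $\rho$ be continuous and non-decreasing, equal to $0$ on $(-\infty,-\frac12]$ and to $1$ on $[0,\infty)$. Define
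$$v(s)=\max_{y\in Y}\ \lambda^{|y|}\prod_j\rho(s_j-y_j).$$
On a cell $z$, the value is the largest $\lambda^{|y|}$ over heavy $y\le z$, or $0$ if there is none. The cell has mass $\lambda^{-|z|}$. So $\int_zvf$ equals $1$ if $z$ is heavy, and is at most $1/\lambda$ otherwise. Conditions (A) and (B) hold with $V_y=\lambda^{|y|}$.

**Claim 5.** *On the cell $c(x)$ we have $v\le\lambda^{t(x)}$.*

*Proof of Claim 5.* Suppose $t(x')>t(x)$. At the highest-numbered pair $e$ where the two vectors differ, $x'_e>x_e$. Thus $c_j(x')>c_j(x)$ for both members $j$ of $e$. Each $y^i(x')$ retains at least one of these two coordinates, so $y^i(x')\not\le c(x)$. ∎

**Claim 6.** *A deterministic EPIC and EPIR mechanism earns at least $|Y|$.*

*Proof of Claim 6.* When $s_{-i}$ lies in $c_{-i}(x)$, offer agent $i$ the price $\lambda^{t(x)}$. She wins if $v(s)$ strictly exceeds this price. She also wins if $s$ lies in $y^i(x)$, where $v$ equals the price. Otherwise she loses and pays nothing. This is a posted price with a particular way of breaking ties, so the incentive and participation constraints hold. It collects $v$ on every heavy cell.

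Suppose distinct agents $i$ and $j$ both win, with offers from $x$ and $x'$ respectively. Then $s$ lies in a cell $z$ with $z_{-i}=c_{-i}(x)$ and $z_{-j}=c_{-j}(x')$. All letters of $z$ are positive, so $v(s)$ strictly exceeds both prices. Every pair other than $e=\{i,j\}$ contains a third agent, so $x$ and $x'$ agree outside $e$. By symmetry, assume $x_e\ge x'_e$. Then $z\le c(x)$, and Claim 5 gives $v(s)\le\lambda^{t(x)}$. This is a contradiction. ∎

For $j\ne i$, varying $x_{\{i,j\}}$ changes only coordinate $j$ of $y^i(x)$, because the changes in $c_i(x)$ and $t(x)$ cancel. So $(y^i(x),j)$ is steep. For the remaining pairs and any monotone $Q$,
$$\sum_iQ_i(y^i(x))\le\sum_iQ_i(c(x))\le1.$$
Lemma 1 gives $\mathrm{MON}\le|Y|(1/n+n/K)+o(1)$, while $\int vf=|Y|+o(1)$. Take $K$ large and then $\lambda$ large.

Finally, replace each signal by its quantile. This increasing homeomorphism makes the signals uniform and preserves all the stated properties. ∎

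### Proof of Theorem 3

Let $m\ge4$ be a power of two, and put $k=m^2$ and $M=2^k$. We show that $\Gamma\ge m/7$ is attainable whenever $n\ge kM^3$. This suffices. If $\log_2n\ge64$, take $m$ to be the largest power of two with $4m^2\le\log_2n$. Then $kM^3\le n$ and $m>\sqrt{\log_2n}/4$. For smaller $n$ the theorem follows from $\Gamma\ge1$.

The construction has $k$ flat agents at each heavy profile, each holding an independent fair bit. The seller serves one of them only for certain patterns of the bits. We arrange the other signals so that almost any other attempt to charge the full value conflicts with many similar attempts.

**Configurations.** Let $\mathbb F$ be the field with $M$ elements, and let $A\subset\mathbb F$ be an additive subgroup of size $k$. A *slot* is a pair $(a,r)\in A\times\mathbb F$, with *column* $a$ and *row* $r$. Assign $M^2$ agents to each slot, named within it by the elements of $\mathbb F^2$. Any remaining agents belong to no slot.

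A *configuration* $b=(\tau,h,\nu)$ consists of a row $\tau_a$ for each column $a$, an element $h\in A$, and a *selected* agent $\nu_e\in\mathbb F^2$ in each slot $e$. The selected agents in the $k$ slots $(a,\tau_a)$ are *free*. The other selected agents are *pinned*. For $O\subset A\setminus\{a\}$, call $(a,O)$ *active* at $b$ if
$$|O|=m-1\qquad\text{and}\qquad a+\sum_{o\in O}o=h.$$

The plane $\mathbb F^2$ has $M+1$ directions. So we can choose pairwise linearly independent vectors $d_*$ and $d_O$, one for each $O\subset A$. At slot $e=(a,r)$, a configuration $b$ generates the following *classes* of configurations.

* *Kind P*, if $\tau_a\ne r$. Change $\nu_e$ arbitrarily. This class has $M^2$ members.
* *Kind $*$*, if $\tau_a=r$. Add $t$ to $h$ and $td_*$ to $\nu_e$, for $t\in A$. This class has $k$ members.
* *Kind $O$*, if $\tau_a=r$, for each $O\subset A\setminus\{a\}$ with $|O|\ge m-1$ and $(a,O)$ not active. Add $t$ to $\tau_o$ for all $o\in O$, and add $td_O$ to $\nu_e$, for $t\in\mathbb F$. This class has $M$ members.

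Each class is generated in the same way by any of its members. Its members select distinct agents in its slot, and the same agents in all other slots.

Form the bipartite graph that joins each class to its members. Keep only one connected component, and fix a configuration $b_0$ in it. The edge $bC$ is *owned* by the agent whom $b$ selects in the slot of the class $C$.

**Heavy profiles.** A *state* is a triple $(b,\varphi,x)$. Here $b$ is a configuration, $x\in\{1,\dots,K\}^N$, and $\varphi$ is an edge set whose set of odd-degree vertices is $\{b\}\triangle\{b_0\}$. For each $b$, these edge sets form a coset of the cycle space over $\mathbb F_2$. So all configurations have equally many states.

There are two *low* letters, $0$ and $1$. The *high* letters $2,3,\dots$ enumerate the pairs formed by an edge set and an element of $\{1,\dots,K\}$. Let $L_j(\varphi,x)$ be the high letter that records $x_j$ and the edges of $\varphi$ owned by $j$. For a state and a set $\omega\subset A$, the heavy profile $y(b,\varphi,x,\omega)$ is defined as follows:

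* each unselected agent $j$ has the letter $L_j(\varphi,x)$;
* each pinned agent has the letter $1$;
* the free agent in column $a$ has the letter $1$ if $a\in\omega$, and $0$ otherwise.

The *corner* of this profile is $y(b,\varphi,x,\emptyset)$. Let $Y_0$ be the set of corners.

**Claim 7.** *A heavy profile determines $b$, $\varphi$, $\omega$, and $x_j$ for every unselected $j$.*

*Proof of Claim 7.* The low letters identify the selected agents. The high letters reveal $x_j$ for all other agents, and reveal $\varphi$ on the edges that they own. At each class, at most one edge is owned by a selected agent. The class has even degree in $\varphi$, which determines whether that edge belongs to $\varphi$. So $\varphi$ is determined, and then $b$ and $\omega$ are. ∎

**The instance.** Let $S=[-2,0]$ and $I_z=[-2\lambda^{-z},-\lambda^{-z}]$. The signals are i.i.d., with mass $\pi_z$ spread uniformly over $I_z$, where $\pi_0=\pi_1=1$ and $\pi_z=\lambda^{-z}$ for $z\ge2$. Write $\pi(y)=\prod_j\pi_{y_j}$. Let $\rho_0=1$, and let $\rho_z(t)=\max\{0,1+\lambda^{z-1}t\}$ for $z\ge1$. Define
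$$v(s)=\max_{y\in Y_0}\ \frac1{\pi(y)}\prod_j\rho_{y_j}(s_j).$$
This function is continuous, and it is convex and non-decreasing in each signal.

On $I_{z'}$, the function $\rho_z$ vanishes if $z'<z$, and lies in $[1-2/\lambda,1]$ otherwise. So on a cell $z$, only corners $y\le z$ contribute to $v$. For these, $\pi(z)\le\pi(y)/\lambda$ unless $z$ is obtained from $y$ by turning zeros into ones. In that case $z$ is heavy and $y$ is its corner, which is unique by Claim 7. Hence (A) and (B) hold with $V_z=1/\pi(z)$.

For large $\lambda$, the value on a heavy cell equals the term of its own corner. That term does not involve the signals of the free agents. So if $j$ is free in a heavy $y$ and $s_{-j}$ lies in $y_{-j}$, then $v(\cdot,s_{-j})$ takes a single value on $I_0\cup I_1$. It is therefore constant on $[-2,-1/\lambda]$.

Put $\beta=\binom{k-1}{m-1}$. The classes of kind $*$ in any one column partition the configurations. So $h$ is uniform on $A$ in a uniformly random state.

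**Claim 8.** $\mathrm{OPT}\ge\beta|Y_0|-o(1)$.

*Proof of Claim 8.* Make agent $j$ an offer if $s_{-j}$ lies in $y(b,\varphi,x,O)_{-j}$ for some state and some active $(a,O)$ such that $j$ is the free agent in column $a$. She then wins if $s_j\in I_0$ or $s_j>-1/\lambda$, at the price $v(-2,s_{-j})$. Losers pay nothing. As in Claim 3, the incentive and participation constraints hold.

To check feasibility, suppose that distinct agents $j$ and $j'$ both win. Let their offers come from $(b,\varphi,x,a,O)$ and $(b',\varphi',x',a',O')$. Then $s$ lies in a cell $z$, in which each of the two has either the letter $0$ or a high letter.

*Case 1: one of them, say $j$, has the letter $0$.* Then $z=y(b,\varphi,x,O)$, so each slot contains one low letter. The offer to $j'$ requires all other agents in her slot to have high letters. Thus $z_{j'}$ is low, hence $0$, and $z=y(b',\varphi',x',O')$. Claim 7 gives $b=b'$ and $O=O'$. Since both pairs are active, $a=a'$. So $j=j'$, a contradiction.

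*Case 2: both have high letters.* Exactly one slot $e$ contains no low letter, and both agents belong to it. In particular $a=a'$. In all other slots, $b$ and $b'$ select the same agents. Let $\Delta=\varphi\triangle\varphi'$. Its odd-degree vertices are $b$ and $b'$, which are distinct. Its edges can be owned only by $j$, by $j'$, or by agents selected in the other slots.

Every class has even degree in $\Delta$. So a class at another slot has no edge in $\Delta$. A class at $e$ has either none or exactly two, owned by $j$ and $j'$.

Take an edge $bC\in\Delta$, and let $b''C$ be the other edge of $\Delta$ at $C$. Then $b''$ selects $j'$, who is free in $b''$. Any class adjacent to $b''$ in $\Delta$ is at slot $e$ and has a member that selects $j$. The direction of the difference between the names of $j$ and $j'$ determines its kind, so this class is $C$. Hence $b''$ has degree one in $\Delta$, and $b''=b'$. Thus $b$ and $b'$ both belong to $C$.

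If $C$ has kind $*$, then $\tau=\tau'$. So $O=O'$, since both sets are read from the same letters of $z$. But $h\ne h'$, so the two pairs cannot both be active.

If $C$ has kind $\hat O$ for a set $\hat O$, then for each $o\in\hat O$ the agent who is free in column $o$ under $b$ is pinned under $b'$. Her letter is therefore $1$, and so $\hat O\subset O$. As $|\hat O|\ge m-1=|O|$, we get $\hat O=O$. This is impossible, because $(a,O)$ is active at $b$ and $(a,\hat O)$ is not.

The mechanism is therefore feasible. For each corner and each active $(a,O)$, it collects $v$ on the heavy cell with $\omega=O$. There are $k\beta$ pairs $(a,O)$ with $|O|=m-1$, and each is active for a fraction $1/k$ of the corners. ∎

The next claim shows how the classes restrict a monotone rule.

**Claim 9.** *Let $Q$ be a monotone allocation rule, $C$ a class at slot $e$, and $\omega\subset A$. If $C$ has kind $O$, assume $O\subset\omega$. Let $j(b)$ be the agent selected by $b$ in slot $e$. Then the average of $Q_{j(b)}(y(b,\varphi,x,\omega))$ over the states with $b\in C$ is at most $1/|C|$.*

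*Proof of Claim 9.* Group these states by $x$ and $\xi=\varphi\triangle\{bC\}$. The odd-degree vertices of $\xi$ are $C$ and $b_0$, so each group has exactly one state for each $b\in C$.

In each profile of a group, raise the letter of $j(b)$ to $L_{j(b)}(\xi,x)$. The resulting profile does not depend on $b$. Indeed, every agent $j$ in slot $e$, and every unselected agent $j$ elsewhere, now has the letter $L_j(\xi,x)$. The low letters also agree. The rows $\tau_o$ vary only when $C$ has kind $O$ and $o\in O$, and in those columns all selected agents have the letter $1$.

The agents $j(b)$ are distinct. By monotonicity and feasibility at this common profile, the terms of a group total at most $1$. ∎

If $j$ is unselected in $y$, then $(y,j)$ is steep, because $x_j$ can be varied and $j$ has a high letter in every heavy profile that agrees with $y$ elsewhere. By Claim 7, the sum of $Q_j(y)$ over the other pairs equals $|Y_0|$ times the average over states of
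$$\sum_{\omega\subset A}\ \sum_{j\text{ selected}}Q_j(y(b,\varphi,x,\omega)).$$
We split this average into four parts. For the free agent in column $a$, write $O=\omega\setminus\{a\}$.

1. *Pinned agents.* Apply Claim 9 to the classes of kind P. With $kM$ slots and $2^k$ sets $\omega$, the total is at most $kM\cdot2^k/M^2=k$.

2. *Free agents with $|O|\ge m-1$ and $(a,O)$ not active.* Apply Claim 9 to the classes of kind $O$. The total is at most $k2^k/M=k$.

3. *Free agents with $|O|\le m-2$.* Apply Claim 9 to the classes of kind $*$. The total is at most $2\sum_{r\le m-2}\binom{k-1}{r}$. For $1\le r\le m-1$ we have $\binom{k-1}{r-1}/\binom{k-1}{r}=r/(k-r)\le1/m$. So the total is at most $2\beta/(m-1)$.

4. *Free agents with $(a,O)$ active.* By monotonicity, the term for $\omega=O$ is at most the term for $\omega=O\cup\{a\}$. The latter is an $m$-set with sum $h$, and at each such set the allocations total at most $1$. On average there are $\binom km/k=\beta/m$ such sets. The total is at most $2\beta/m$.

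Since $m\ge4$, we have $\beta\ge\binom{k-1}3\ge km$. The four parts therefore add up to at most $20\beta/(3m)$. Lemma 1 gives
$$\mathrm{MON}\le|Y_0|\Big(\frac{20\beta}{3m}+\frac{n2^k}{K}\Big)+o(1).$$
Taking $K$ large and then $\lambda$ large, Claim 8 yields $\Gamma\ge m/7$. ∎

### Proof of Proposition 2

Adding the two incentive constraints between $s_i$ and $s_i'$ gives
$$\big(q_i(s_i,s_{-i})-q_i(s_i',s_{-i})\big)\big(v_i^\delta(s_i,s_{-i})-v_i^\delta(s_i',s_{-i})\big)\ge0.$$
As $v_i^\delta$ is strictly increasing in $s_i$, only monotone rules are implementable under $v^\delta$. For a monotone $q$, replacing $v$ by $v^\delta$ raises the payment (1) by
$$\delta\int_{\underline s}^{s_i}\big(q_i(s)-q_i(x,s_{-i})\big)\,dx,$$
which lies between $0$ and $\delta(\overline s-\underline s)q_i(s)$. Summing over agents, taking expectations and then taking the supremum over monotone rules gives both inequalities. ∎
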